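# Low-Regret Reinforcement Learning for Linear MDPs Without Observing Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for linear Markov decision processes (MDPs) learn by regressing what follows a state-action pair on its features. George John, Bhattacharyya, Maniu, Myrisiotis and Wu (2024) save space by discarding some of these samples, and use running feature statistics to decide when to keep them. We show that, for i.i.d. initial states, finitely many actions and the usual norm bounds, no such samples are needed. Our learner deploys Markov policies and receives only bounded unbiased estimates of their expected return and of their expected feature vector at each step. It has regret $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ over $K$ episodes, runs in polynomial time, and stores $O(d^3H^2)$ numbers. The estimates may come from a single step of each episode, or from a single locally private bit. The guarantee needs only the differences between actions to be linear, so the transition matrix may have arbitrarily large rank. We also show that feature information cannot be dropped. From rewards alone, with an unknown initial distribution, regret is $\Omega(K/d^{5/4})$ for $2^{\Omega(\sqrt d)}$ episodes, even with one step and two actions.

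## 1 Introduction

Reinforcement learning (RL) usually relies on linked observations: this state and this action were followed by that reward and that state. In a linear MDP with $d$ features and horizon $H$, the LSVI-UCB algorithm [13] turns such observations into $\widetilde O(\sqrt{d^3H^4K})$ regret over $K$ episodes. It keeps all of them, so its space grows linearly with $K$.

George John et al. [9], motivated by small devices, ask how much of this data can be thrown away. Their first algorithm erases its memory every $K^\rho$ episodes. As functions of $K$, its space is $O(K^\rho)$ and its regret is $\widetilde O(K^{1-\rho/2})$. Their second algorithm, which has no regret bound, suspends learning for periods of time. Meanwhile it updates only the Gram matrices $\sum_k\phi(s_{h,k},a_{h,k})\phi(s_{h,k},a_{h,k})^\top$, and it uses them to decide when to store transitions again.

We ask whether it ever has to store them. The Gram matrices record which features occurred at each step, but not which of them led to which. The same limitation arises when users cannot be tracked between visits, when a measurement ends the experiment, or when a device can report only one bit. Such data do not in general determine the optimal action-value function (Remark 4). We show that they suffice for $\sqrt K$ regret nonetheless.

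### 1.1 Our Contributions

We assume that actions are finite and that initial states are drawn independently from a fixed unknown distribution. The deployed policy sees the current state in order to act, but it remembers nothing between steps. The learner that chooses the policy sees only a noisy *summary*, consisting of its return and its mean feature vectors.

1. We give a polynomial-time learner with regret $\widetilde O(\sigma d^{3.5}H^5\sqrt K)$, where $\sigma$ bounds the size of the summaries (Theorem 5). It stores $O(d^3H^2)$ numbers, independently of $K$.
2. As a consequence, $\sqrt K$ regret is attainable from the Gram matrices and the cumulative reward, from one step per episode, or from one locally private bit per episode (Corollary 6).
3. These results hold for *action-linear* MDPs, in which only the effect of changing the action is linear. They also tolerate a known amount of misspecification.
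4. A learner that sees only rewards can need exponentially many episodes, even for $H=1$ (Theorem 7).

The main idea is that a randomized policy can run experiments at almost no cost. Our policies toss a fair coin between two plausible actions. Biasing this coin according to the current state makes later averages reveal a linear measurement of the value function. It also at most doubles the regret of the policy.

Unlike [9, 13], we do not allow adversarial initial states. Our powers of $d$ and $H$ are also larger than those known for fully observed linear MDPs.

### 1.2 Paper Outline

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the algorithm and states the results. Section 5 lists open problems. Appendices A and B prove the upper and lower bounds.

## 2 Other Related Work

**Linear MDPs.** With full observations, the minimax regret for large $K$ is $\widetilde\Theta(d\sqrt{H^3K})$ [12]. For i.i.d. initial states, Zanette and Wainwright [22] already obtain $\sqrt K$ regret with $\widetilde O(d^3H^2)$ space. They store policies and replay them to collect fresh transitions. We borrow policy replay from them, but we never see the transitions. Lee and Oh [15] show that the dimension of a linear MDP must be large when each state-action pair has few successors.

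**Restricted feedback.** Under aggregate bandit feedback [5], the rewards are summed but all states are seen. Under action-triggered observations [19], states are seen sporadically but remain linked. The idea of describing a policy by its mean features appears in [1]. In [17], these vectors are estimated from transitions and used as bandit arms. With returns alone, regret is exponential in the horizon even for tabular MDPs [23]. For $H=1$, rewards alone suffice if the state distribution is known [11]. Theorem 7 shows that this knowledge cannot be dispensed with.

**Techniques.** We use the following known ideas:

- backward policy search [4], with exploration bonuses as in [2];
- the determinant-doubling exchange for barycentric spanners [3], applied to RL in [18];
- a leader and a challenger action, as in [21];
- pairs of opposite policy perturbations, as in evolution strategies [20];
- action randomization to cancel a nonlinear baseline, as in semiparametric bandits [10, 14].

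Our lower bound follows Feldman's idea [7] of hiding a target from correlation queries by adapting the input distribution to it.

**Local privacy.** Locally private $\sqrt K$ regret is known for tabular MDPs [8]. It is also known for linear contextual bandits with stochastic contexts [6], where, as here, first absolute moments replace the usual covariance analysis. For linear mixture MDPs, [16] obtains regret of order $K^{3/4}$.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The notation $\widetilde O$ hides logarithmic factors. Space counts real numbers, and time counts arithmetic operations.

By Cramer's rule, replacing column $i$ of an invertible matrix $M$ by $v$ multiplies its determinant by $(M^{-1}v)_i$.

**Theorem 1 (Azuma–Hoeffding).** *Let $Z_1,\dots,Z_N$ be adapted to a filtration $(\mathcal F_t)$, with $|Z_t|\le c$. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_t\big(Z_t-\mathbf E[Z_t\mid\mathcal F_{t-1}]\big)\Big|\le c\sqrt{2NL}.$$

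### 3.1 Markov Decision Processes

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and transition kernels $P_h$. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. Every episode starts from a fresh state $s_1\sim\nu$, where $\nu$ is unknown. We write $P_hf(s,a)$ for the mean of $f$ at the next state.

Policies are Markov and may be randomized. Let $V_h^\pi$ and $V_h^*$ be the usual value functions. Put
$$J(\pi)=\mathbf E V_1^\pi(s_1),\qquad J^*=\mathbf E V_1^*(s_1),\qquad \mathrm{reg}(\pi)=J^*-J(\pi)\ge0 .$$
A learner that plays $\pi_1,\dots,\pi_K$ has regret $\sum_k\mathrm{reg}(\pi_k)$. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is given.

**Definition 2 (Action-linear MDP).** The MDP is *action-linear with error $\zeta$* if for every $h$ there are $\theta_h\in\mathbb R^d$ and an $\mathbb R^d$-valued signed measure $\mu_h$ with the following properties. For all $s,a,a'$ and all measurable $f:\mathcal S\to[0,1]$, writing $v=\phi(s,a)-\phi(s,a')$,
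$$|r_h(s,a)-r_h(s,a')-\langle v,\theta_h\rangle|\le\zeta,$$
$$\Big|P_hf(s,a)-P_hf(s,a')-\Big\langle v,\int f\,d\mu_h\Big\rangle\Big|\le\zeta .$$
Moreover, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d$.

A *linear* MDP has $r_h=\langle\phi,\theta_h\rangle$ and $P_h=\langle\phi,\mu_h\rangle$, with the same norm bounds. It is action-linear with $\zeta=0$.

The converse fails. For example, mix the kernel of a linear MDP, with equal weights, with any kernel that ignores the action. The result is action-linear with the same features. If the second kernel permutes $N$ states, the mixture has rank at least $N-d$.

### 3.2 Summary Feedback

Let $\Phi_h(\pi)=\mathbf E^\pi[\phi(s_h,a_h)]$.

**Definition 3 (Summary feedback).** Let $\sigma\ge1$ be known. After playing $\pi_k$, the learner receives only a tuple $(Y,X_1,\dots,X_H)$ with $|Y|\le\sigma H$ and $\|X_h\|\le\sigma$. Conditionally on the past and on $\pi_k$,
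$$\mathbf E\,Y=J(\pi_k),\qquad \mathbf E\,X_h=\Phi_h(\pi_k).$$

Nothing is assumed about the joint distribution of the components.

## 4 Technical Contributions

### 4.1 Background: What Summaries Cannot Reveal

LSVI-UCB regresses $r_h+V_{h+1}(s_{h+1})$ on $\phi(s_h,a_h)$. Summaries cannot reproduce this regression.

**Remark 4.** Take $H=2$, one action, one-hot features and $s_1$ uniform on $\{0,1\}$. Let $r_1=0$ and $r_2(s)=s$. The dynamics $s_2=s_1$ and $s_2=1-s_1$ give the same distribution at every single step. Yet their values at step 1 differ by $1$ in both states.

We will therefore estimate only differences between actions.

### 4.2 Rules and Tilts

A *rule* is a pair $(w,M)$ with $w\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$ invertible. At a state $s$ it computes a *leader* and a *challenger*:
$$a^0(s)=\arg\max_a\ \langle\phi(s,a),w\rangle,$$
$$a^1(s)=\arg\max_a\ \langle\phi(s,a),w\rangle+\big\|M^{-1}\big(\phi(s,a)-\phi(s,a^0(s))\big)\big\|_1 .$$
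Ties are broken in a fixed order. The rule plays each of the two with probability $1/2$. Its *difference*, *width* and *bonus* are
$$\Delta(s)=\phi(s,a^1(s))-\phi(s,a^0(s)),\qquad c(s)=\|M^{-1}\Delta(s)\|_1,\qquad b(s)=\min\{2c(s),H\}.$$

Suppose that $\pi$ follows a rule at step $j$, and let $\tau:\mathcal S\to[-1,1]$. The *tilted* policy $\pi[j,\tau]$ agrees with $\pi$ at all other steps. At step $j$ it plays the challenger with probability $(1+\tau(s))/2$, and the leader otherwise.

Each rule has $d$ *coordinate tilts*,
$$\tau_i(s)=\mathrm{sgn}\big((M^{-1}\Delta(s))_i\big)\cdot\min\Big\{1,\frac H{2c(s)}\Big\},$$
with $\tau_i(s)=0$ if $c(s)=0$. They satisfy
$$b(s)=2\sum_{i=1}^d\tau_i(s)\,(M^{-1}\Delta(s))_i .\tag{1}$$

Tilts have two uses. Through (1), they let us measure the expected bonus, which is nonlinear in the features, from mean features alone. They also serve as experiments. If opposite tilts move $\Phi_h$ apart by $x$, then they move the total of rewards and later bonuses apart by about $\langle x,w_h\rangle$, where $w_h$ is the weight vector we want to learn.

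### 4.3 Learning From Summaries

Given a failure probability $\delta\in(0,1)$ and $\zeta\le1/(8H)$, put
$$R=2H^2\sqrt d,\qquad \xi=2H^2\zeta,\qquad L=\ln\frac{4\sigma d^2HK}{\delta},\qquad m(\eta)=\Big\lceil\frac{1536\,\sigma^2R^2dHL}{\eta^2}\Big\rceil .$$
Let $\mathcal G$ consist of those numbers among $H,H/2,H/4,\dots$ that are at least $\max\{1/K,4\xi\}$. Let $\eta_{\min}$ be its least element.

For each step $h$, the learner keeps an invertible matrix $M_h$. Each column of $M_h$ is either *idle* or carries an *experiment* $(\rho,\tau,\varepsilon)$. Here $\rho$ is a stored copy of rules for steps $1,\dots,h$, the function $\tau$ is a coordinate tilt of the last of these rules, and $\varepsilon$ is an accuracy. Replacing a column discards its experiment.

The algorithm runs in phases. Each phase builds *current rules* backwards from step $H$. We write $b_j$ and $\tau_{j,i}$ for the bonus and the coordinate tilts of the current rule at step $j$. In both subroutines, $\pi$ follows the current rules at all steps $j>h$.

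**Algorithm 1: Survey$(\pi,h,\eta)$.**

1. For each $j>h$ and $i\in[d]$:
   - Play $\pi[j,\tau_{j,i}]$ and $\pi[j,-\tau_{j,i}]$ for $m(\eta)$ episodes each.
   - Let $\hat x_{j,i}$ be the average of $X_j$ under the first policy minus its average under the second.
   - Let $\hat B_{j,i}=(M_j^{-1}\hat x_{j,i})_i$.
2. Play $\pi$ for $m(\eta)$ episodes, and let $\hat J$ be the average of $Y$.
3. Return all $\hat x_{j,i}$ and $\hat B_{j,i}$, and $\hat F=\hat J+2\sum_{j>h}\sum_i\hat B_{j,i}$.

**Algorithm 2: Check$(\pi,h,\varepsilon)$.** For each $\eta\in\mathcal G$ with $\eta\ge\varepsilon$, in decreasing order:

1. Run Survey$(\pi,h,\eta)$.
2. If some $\hat B_{j,i}\ge4\eta$, choose one such pair $(j,i)$ and *pivot*:
   - Replace column $i$ of $M_j$ by $\hat x_{j,i}/(2\eta)$.
   - Attach to it the experiment $(\pi_{1:j},\tau_{j,i},2\eta)$.
   - Abandon the phase and start a new one.

**Algorithm 3: Tilt-and-Pivot.** Initially $M_h=I/R$ for all $h$, and all columns are idle. Stop as soon as $K$ episodes have been played. A phase runs as follows.

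1. While some row $u$ of some $M_h^{-1}$, say row $i$, has $\|u\|>2R$, replace column $i$ of $M_h$ by the idle column $u/(R\|u\|)$.
2. For $h=H,\dots,1$:
   - For each idle column $i$ of $M_h$, set $y_i=0$.
   - For each other column $i$, with experiment $(\rho,\tau,\varepsilon)$:
     - Let $\pi$ follow $\rho$ up to step $h$ and the current rules afterwards.
     - Run Check$(\pi,h,\varepsilon)$.
     - Obtain $\hat F^\pm$ from Survey$(\pi[h,\pm\tau],h,\varepsilon)$, and set $y_i=(\hat F^+-\hat F^-)/\varepsilon$.
   - Solve $M_h^\top\hat w_h=y$. Make $(\hat w_h,M_h)$ the current rule at step $h$.
3. Let $\pi$ follow the current rules at all steps. Run Check$(\pi,0,\eta_{\min})$.
4. Play $\pi$ in all remaining episodes.

Check prevents long runs of a poor policy. It either certifies that the expected bonus is small, which bounds the regret, or finds an experiment that doubles a determinant.

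**Theorem 5.** *Consider an action-linear MDP with known error bound $\zeta\le1/(8H)$, finitely many actions, i.i.d. initial states, and summary feedback of size $\sigma$. With probability at least $1-\delta$, Algorithm 3 has regret*
$$O\big(\sigma\,d^{7/2}H^5L^{3/2}\sqrt K+dH^3\zeta K\big).$$
*It stores $O(d^3H^2)$ numbers. It plays $O(d^3H^3L^2)$ batches, each with a single policy, and uses only the sum of the summaries in each batch. Its running time is $O(dK)+\mathrm{poly}(d,H,L)$. Executing its policies takes $O(d^2|\mathcal A|)$ time per step.*

The proof is in Appendix A. The exponent $1/2$ is optimal, since two-armed bandits are a special case.

### 4.4 Gram Matrices, Snapshots and Single Bits

**Corollary 6.** *Consider a linear MDP, or an action-linear MDP with $\zeta=0$, with finitely many actions and i.i.d. initial states. The following regret bounds hold with high probability, in polynomial time and space $O(d^3H^2)$.*

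1. *Regret $\widetilde O(d^{3.5}H^5\sqrt K)$, if one feature coordinate is a known nonzero constant and the learner reads only the Gram matrices and the cumulative reward, $\widetilde O(d^3H^3)$ times in all.*
2. *Regret $\widetilde O(d^{3.5}H^6\sqrt K)$, if the learner sees the feature vector and the reward of just one uniformly random step of each episode.*
3. *Regret $\widetilde O(d^{4.5}H^6\sqrt K/\alpha)$, from one $\alpha$-locally differentially private bit per episode, for any $\alpha\in(0,1]$.*

*Proof.* (1) The realized return and features form a summary with $\sigma=1$. The row of the Gram matrix indexed by the constant coordinate gives the running sum of the features. Reading the totals between batches therefore gives the batch sums.

(2) If step $h$ is observed, let $Y$ be $H$ times its reward and let $X_h=H\phi(s_h,a_h)$. Set the other components to zero. This is a summary with $\sigma=H$.

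(3) The learner draws $(h,i)$ uniformly from $[H]\times\{0,\dots,d\}$. Let $v\in[-1,1]$ be the reward at step $h$ if $i=0$, and coordinate $i$ of $\phi(s_h,a_h)$ otherwise. The device returns $\beta\in\{\pm1\}$ with mean $\kappa v$, where $\kappa=\tanh(\alpha/2)\ge\alpha/3$.

For any two trajectories, the probabilities of a given output have ratio at most $(1+\kappa)/(1-\kappa)=e^\alpha$. This is $\alpha$-local privacy. Put $H(d+1)\beta/\kappa$ in the corresponding entry of the summary, and zero elsewhere. This is a summary with $\sigma=H(d+1)/\kappa$. ∎

### 4.5 Rewards Alone Do Not Suffice

**Theorem 7.** *Let $n\ge6$ be even and $d=n^2+2$. There is a feature map with $H=1$ and two actions for which the following holds. Take any learner that chooses policies and observes only their realized rewards, and any $K\le1.08^n$. Then some linear MDP with these features, and some initial distribution, force expected regret at least $K/(26\,n^{5/2})$.*

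The proof is in Appendix B. The learner may use unlimited time and space. In particular, no bound $\mathrm{poly}(d)K^{1-c}$ with constant $c>0$ is possible from rewards alone.

## 5 Conclusion

For i.i.d. initial states, the statistics that [9] uses to decide when to learn are, together with the cumulative reward, enough to learn from.

Three questions remain open. Is $\mathrm{poly}(d,H)\sqrt K$ regret possible from summaries when initial states are adversarial, so that experiments cannot be replayed? What are the optimal powers of $d$ and $H$? Can the deployed policies be restricted to greedy linear ones?

## Appendix A: Analysis of Algorithm 3

### A.1 Some Useful Results

**Lemma 8.** *Suppose that $\pi$ follows a rule at step $j$, and let $\tau:\mathcal S\to[-1,1]$ be measurable.*

(a) $\mathrm{reg}(\pi[j,\pm\tau])\le2\,\mathrm{reg}(\pi)$.

(b) *For every bounded measurable $q$ on $\mathcal S\times\mathcal A$,*
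$$\mathbf E^{\pi[j,\tau]}q(s_j,a_j)-\mathbf E^{\pi[j,-\tau]}q(s_j,a_j)=\mathbf E^\pi\Big[\tau(s_j)\big(q(s_j,a^1(s_j))-q(s_j,a^0(s_j))\big)\Big].$$

*Proof.* The law of a trajectory is affine in the action distribution at step $j$. Hence the regrets of the two tilted policies average to $\mathrm{reg}(\pi)$. Both are nonnegative, which gives (a).

The state $s_j$ has the same law under all three policies. The two tilted policies choose the challenger with probabilities that differ by $\tau(s_j)$. This gives (b). ∎

Suppose that $\pi$ follows the current rules after step $h$. For $j>h$, define
$$x_{j,i}(\pi)=\mathbf E^\pi[\tau_{j,i}(s_j)\Delta_j(s_j)],\qquad B_{j,i}(\pi)=(M_j^{-1}x_{j,i}(\pi))_i ,$$
where $\Delta_j$ is the difference of the current rule at step $j$. Also define
$$F_h(\pi)=J(\pi)+\sum_{j>h}\mathbf E^\pi b_j(s_j).$$
The matrices do not change between line 1 and the pivot that ends a phase. So $M_j$ is the matrix of the current rule at step $j$. Lemma 8(b) and (1) now give
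$$x_{j,i}(\pi)=\Phi_j(\pi[j,\tau_{j,i}])-\Phi_j(\pi[j,-\tau_{j,i}]),\qquad \mathbf E^\pi b_j(s_j)=2\sum_iB_{j,i}(\pi).\tag{2}$$
Thus Survey returns unbiased estimates of $x_{j,i}(\pi)$, $B_{j,i}(\pi)$ and $F_h(\pi)$.

**Lemma 9.** *In every run, the matrices stay invertible, there are $O(dHL)$ column replacements, and there are $O(d^2H^2L^2)$ surveys.*

*Proof.* A replacement in line 1 multiplies the determinant by $\|u\|/R>2$. A pivot multiplies it by $\hat B_{j,i}/(2\eta)\ge2$. Initially $\det M_h=R^{-d}$.

Idle columns have norm $1/R$. The other columns have norm at most $2\sigma/(2\eta_{\min})\le\sigma K$. By Hadamard's inequality, $\det M_h\le(\sigma K)^d$. Each matrix therefore undergoes at most $d\log_2(\sigma KR)=O(dL)$ replacements.

Every phase but the last ends with a pivot. A phase has at most $(dH+1)(|\mathcal G|+2)=O(dHL)$ surveys. ∎

**Lemma 10.** *With probability at least $1-\delta$, every completed call Survey$(\pi,h,\eta)$ satisfies, for all $j>h$ and $i$,*
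$$\|\hat x_{j,i}-x_{j,i}(\pi)\|\le\frac\eta{8R},\qquad|\hat B_{j,i}-B_{j,i}(\pi)|\le\frac\eta4,\qquad|\hat F-F_h(\pi)|\le\frac\eta4 .$$

*Proof.* Condition on the history at the start of a survey. This fixes its policies, and whether it will be completed. Let $m=m(\eta)$.

Each coordinate of $\hat x_{j,i}$ is a sum of $2m$ terms bounded by $\sigma/m$. Applying Theorem 1 to each coordinate gives
$$\|\hat x_{j,i}-x_{j,i}(\pi)\|\le2\sigma\sqrt{dL/m}\le\eta/(8R).$$
By line 1, the rows of $M_j^{-1}$ have norm at most $2R$. The second bound follows.

The estimate $\hat F$ is a sum of at most $3dHm$ terms, one per episode. Each is bounded by $4R\sigma/m$. Theorem 1 bounds its error by $4R\sigma\sqrt{6dHL/m}\le\eta/4$.

There are at most $K$ completed surveys, each with at most $d^2H+1$ applications of Theorem 1. The total failure probability is at most $4Kd^2He^{-L}\le\delta$. ∎

For the rest of this appendix, assume that the conclusion of Lemma 10 holds.

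### A.2 Optimism

Fix a phase. For the steps whose current rules have been set, define $\widetilde V_{H+1}=0$ and
$$\widetilde Q_h=r_h+P_h\widetilde V_{h+1},\qquad\widetilde V_h(s)=b_h(s)+\tfrac12\widetilde Q_h(s,a^0(s))+\tfrac12\widetilde Q_h(s,a^1(s)).$$
These are the values of the current rules when bonuses are added to rewards. The learner never computes them.

Since $0\le\widetilde V_{h+1}\le2H(H-1)$, Definition 2 shows that $w_h=\theta_h+\int\widetilde V_{h+1}\,d\mu_h$ satisfies $\|w_h\|\le R$ and
$$\big|\widetilde Q_h(s,a)-\widetilde Q_h(s,a')-\langle\phi(s,a)-\phi(s,a'),w_h\rangle\big|\le\xi\tag{3}$$
for all $s,a,a'$.

**Lemma 11.** *Whenever the current rule at step $h$ is set:*

(a) $|\langle v,\hat w_h-w_h\rangle|\le\|M_h^{-1}v\|_1$ *for all* $v\in\mathbb R^d$.

(b) $\widetilde V_h(s)\ge V_h^*(s)-2\xi(H-h+1)$ *for all* $s$.

*Proof.* (a) We have
$$\langle v,\hat w_h-w_h\rangle=\langle M_h^{-1}v,\ y-M_h^\top w_h\rangle .$$
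So it suffices to show that every entry of $y-M_h^\top w_h$ has absolute value at most $1$. For an idle column this holds because $y_i=0$, the column has norm $1/R$, and $\|w_h\|\le R$.

Now take a column $\hat x/\varepsilon$ with experiment $(\rho,\tau,\varepsilon)$. Let $x=\mathbf E^\rho[\tau(s_h)\Delta(s_h)]$, where $\Delta$ belongs to the last rule of $\rho$. This vector does not depend on what is played after step $h$. The column was created by a survey of accuracy $\varepsilon/2$, so $\|\hat x-x\|\le\varepsilon/(16R)$.

Let $\pi$ be the policy formed for this column in line 2. Then
$$F_h(\pi[h,\pm\tau])=\mathbf E^{\pi[h,\pm\tau]}\Big[\sum_{j<h}r_j(s_j,a_j)+\widetilde Q_h(s_h,a_h)\Big].$$
The sum over $j<h$ has the same mean for both signs. By Lemma 8(b) and (3), the difference of the two values is within $\xi$ of $\langle x,w_h\rangle$. Since $\varepsilon\ge2\eta_{\min}\ge8\xi$,
$$|\hat F^+-\hat F^--\langle\hat x,w_h\rangle|\le\frac\varepsilon2+\xi+\frac\varepsilon{16}\le\varepsilon .$$
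Dividing by $\varepsilon$ gives the required bound.

(b) We use backward induction on $h$. Fix $s$. If $b_h(s)=H$, then $\widetilde V_h(s)\ge H\ge V_h^*(s)$.

Otherwise $b_h(s)=2c$, where $c=c(s)$. Let $g=\langle\Delta_h(s),\hat w_h\rangle$. The choice of the leader gives $g\le0$. Part (a), inequality (3) and the choice of the challenger give
$$\max_a\widetilde Q_h(s,a)-\widetilde Q_h(s,a^0)\le g+c+\xi,$$
$$\widetilde Q_h(s,a^1)-\widetilde Q_h(s,a^0)\ge g-c-\xi .$$
Subtracting half of the second inequality from the first yields
$$\max_a\widetilde Q_h(s,a)-\tfrac12\big(\widetilde Q_h(s,a^0)+\widetilde Q_h(s,a^1)\big)\le\tfrac12g+\tfrac32(c+\xi)\le b_h(s)+2\xi .$$
Hence $\widetilde V_h(s)\ge\max_a\widetilde Q_h(s,a)-2\xi$. By the induction hypothesis and the Bellman equation, this maximum is at least $V_h^*(s)-2\xi(H-h)$. ∎

### A.3 The Cost of Experiments

For a sequence $\rho$ of rules for steps $1,\dots,h$, let
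$$\mathrm{loss}(\rho)=J^*-\mathbf E^\rho\Big[\sum_{j\le h}r_j(s_j,a_j)+V_{h+1}^*(s_{h+1})\Big].$$
This is the regret of following $\rho$ and then acting optimally. The empty sequence has loss $0$, and $\mathrm{loss}(\pi_{1:j})\le\mathrm{reg}(\pi)$ for every $j$.

Suppose that $\pi$ follows $\rho$ and then the current rules. The quantity $\widetilde V_{h+1}-V^\pi_{h+1}$ is the expected sum of the bonuses from step $h+1$ on. So Lemma 11(b) and (2) give
$$\begin{aligned}\mathrm{reg}(\pi)&=\mathrm{loss}(\rho)+\mathbf E^\rho\big[(V^*_{h+1}-V^\pi_{h+1})(s_{h+1})\big]\\&\le\mathrm{loss}(\rho)+2\sum_{j>h}\sum_iB_{j,i}(\pi)+2H\xi .\end{aligned}\tag{4}$$

**Lemma 12.** *The following hold throughout the run.*

(a) *Every stored experiment $(\rho,\tau,\varepsilon)$ has $\mathrm{loss}(\rho)\le18dH\varepsilon$.*

(b) *Every policy played in a survey of accuracy $\eta$ has regret at most $144dH\eta$.*

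(c) *The policy of line 4 has regret at most $36dH\eta_{\min}$.*

*Proof.* We argue by induction over time. Initially no experiment is stored.

Consider a policy $\pi$ formed in line 2 from an experiment $(\rho,\tau,\varepsilon)$. We treat line 3 in the same way, with $\rho$ empty and $\varepsilon=\eta_{\min}$. Suppose that a survey of accuracy $\eta$ is about to run on $\pi$ or on $\pi[h,\pm\tau]$. Then $\eta\ge\varepsilon$, and we claim that
$$\mathrm{reg}(\pi)\le36dH\eta .\tag{5}$$

This is trivial if $\eta\ge H$. Otherwise, Check has already surveyed $\pi$ at accuracy $2\eta$ without pivoting. Hence $B_{j,i}(\pi)\le8\eta+\eta/2$ for all $j>h$ and all $i$. By (4), the induction hypothesis and $\eta\ge4\xi$,
$$\mathrm{reg}(\pi)\le18dH\varepsilon+17dH\eta+H\eta/2\le36dH\eta .$$

If this survey leads to a pivot, the new experiment has accuracy $2\eta$. Its loss is at most $\mathrm{reg}(\pi)\le18dH(2\eta)$, which preserves (a).

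Every policy played in the survey arises from $\pi$ by at most two tilts, at different steps. So (b) follows from (5) and Lemma 8(a).

The argument for (5) also applies at line 4, with $\eta=\eta_{\min}$. This gives (c). ∎

### A.4 Proof of Theorem 5

Consider a survey of accuracy $\eta$ in which $n\ge1$ episodes are played. It may be cut short by the end of the run. Since $\eta\le2H\le R$, the rounding in $m(\eta)$ at most doubles it. Therefore
$$n\le3dH\,m(\eta)\le9216\,\sigma^2R^2d^2H^2L/\eta^2 ,$$
that is, $\eta\le96\,\sigma RdH\sqrt{L/n}$. By Lemma 12(b), the survey contributes regret at most
$$144\,dH\eta\,n=O\big(\sigma Rd^2H^2\sqrt{Ln}\big).$$

By Lemma 9 there are $O(d^2H^2L^2)$ surveys, and their lengths sum to at most $K$. By Cauchy–Schwarz, their total regret is
$$O\big(\sigma Rd^3H^3L^{3/2}\sqrt K\big)=O\big(\sigma d^{7/2}H^5L^{3/2}\sqrt K\big).$$
Since $\eta_{\min}\le2\max\{1/K,4\xi\}$, Lemma 12(c) bounds the regret of line 4 by $O(dH+dH^3\zeta K)$. This proves the regret bound.

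At most $dH$ experiments are stored, each with at most $H$ rules of $O(d^2)$ numbers. Everything else takes $O(d^2H)$ numbers. A survey has at most $2dH+1$ batches, so Lemma 9 gives the bound on batches.

In each episode the learner adds one component of the summary to a running sum, in time $O(d)$. All its other work takes $\mathrm{poly}(d,H)$ time per batch or column replacement. If each rule is stored with the inverse of its matrix, then its leader, challenger and tilts can be computed in time $O(d^2|\mathcal A|)$. ∎

## Appendix B: Proof of Theorem 7

**Rewards.** The states are the vectors $y\in\{\pm1\}^n$ and one further state $\bot$. The actions are $a\in\{\pm1\}$. Let
$$\phi(y,a)=\tfrac1{\sqrt3}\big(1,\ a,\ a\,yy^\top/n\big),\qquad\phi(\bot,a)=\tfrac1{\sqrt3}(1,0,0).$$

Instances are indexed by $z\in\{\pm1\}^n$. Put $t_z(y)=\langle y,z\rangle/2$, which is an integer, and
$$g_z(y)=\frac{1/2-t_z(y)^2}{n^2}.$$
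Then $1/(2n^2)\le|g_z(y)|\le1/4$. Moreover, $g_z(y)>0$ exactly when $t_z(y)=0$.

Rewards are Bernoulli, with mean $1/2+a\,g_z(y)$ at $y$ and mean $1/2$ at $\bot$. These means equal $\langle\phi,\theta_z\rangle$ for
$$\theta_z=\sqrt3\,\big(1/2,\ 1/(2n^2),\ -zz^\top/(4n)\big).$$
All transitions lead to $\bot$. This is a linear MDP that satisfies the norm bounds.

**Initial distributions.** Let
$$\psi(t)=\frac2\pi\int_{\pi/4}^{3\pi/4}\cos(\omega t)\,d\omega .$$
Then $|\psi|\le1$ and $\psi(0)=1$. For $t\ne0$,
$$\psi(t)=\frac4{\pi t}\cos\frac{\pi t}2\,\sin\frac{\pi t}4 .$$
This vanishes for odd $t$, is negative for $t=\pm2$, and is at most $1/\pi$ for $|t|\ge4$. Hence $\psi(t)-1/2\le-1/6$ for every nonzero integer $t$.

So $\psi(t_z(y))-1/2$ has the same sign as $g_z(y)$. With $\gamma=1/(3n^2)$, define
$$\nu_z(y)=2^{-n}\gamma\,\frac{\psi(t_z(y))-1/2}{g_z(y)}\in[0,2^{-n}],$$
and put the remaining mass on $\bot$.

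**Returns hide $z$.** Identify a policy with its mean action $f(y)\in[-1,1]$. Below, $\mathbf E_y$ and $\mathbf E_z$ denote uniform averages. The return on instance $z$ is $J_z(f)=J_0(f)+\gamma D_z(f)$, where
$$J_0(f)=\tfrac12-\tfrac\gamma2\mathbf E_yf(y),\qquad D_z(f)=\mathbf E_y\big[f(y)\,\psi(t_z(y))\big].$$

As a function of $z$, the quantity $D_z(f)$ is the convolution on the cube of $f$ with $\Psi(x)=\psi(\sum_jx_j/2)$. We have
$$e^{\mathrm i\omega\sum_jx_j/2}=\prod_j\big(\cos(\omega/2)+\mathrm i\,x_j\sin(\omega/2)\big).$$
For $\omega\in[\pi/4,3\pi/4]$, both $\cos(\omega/2)$ and $\sin(\omega/2)$ lie in $[0,q]$, where $q=\cos(\pi/8)<1/1.08$. Every Fourier coefficient of $\Psi$ therefore has absolute value at most $q^n$. By Parseval's identity and Cauchy–Schwarz,
$$\mathbf E_z|D_z(f)|\le q^n\qquad\text{for every policy }f.\tag{6}$$

**Ignoring $z$ is costly.** The regret of $f$ on instance $z$ is
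$$\mathrm{reg}_z(f)=\gamma\,\mathbf E_y\Big[\big|\psi(t_z(y))-\tfrac12\big|-f(y)\big(\psi(t_z(y))-\tfrac12\big)\Big]\in[0,3\gamma].$$
For fixed $y$ and uniform $z$, the event $t_z(y)=0$ has probability
$$p=2^{-n}\binom n{n/2}\in\Big[\frac1{\sqrt{2n}},\frac12\Big].$$
So every fixed $f$ satisfies
$$\mathbf E_z\,\mathrm{reg}_z(f)\ge\gamma\,\mathbf E_y\Big[\frac p2\big(1-f(y)\big)+\frac{1-p}6\big(1+f(y)\big)\Big]\ge\frac{\gamma p}3 .\tag{7}$$

**Coupling.** Draw $z$ uniformly. When the learner plays $f$, it observes a Bernoulli variable of mean $J_z(f)$. Run a second copy of the learner, with the same internal randomness, and give it Bernoulli variables of mean $J_0(f)$ instead. In each episode, generate both observations from one fresh uniform variable.

The policies $f_1^0,\dots,f_K^0$ of the second copy are independent of $z$. By (6), the probability that the two copies ever receive different observations is at most
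$$\sum_k\gamma\,\mathbf E|D_z(f_k^0)|\le\gamma Kq^n\le\gamma .$$
Otherwise they play the same policies. By (7), the expected regret of the first copy is at least
$$K\Big(\frac{\gamma p}3-3\gamma^2\Big)\ge\frac{K\gamma p}6\ge\frac K{26\,n^{5/2}} .$$
The first inequality uses $3\gamma=1/n^2\le p/6$, which holds for $n\ge6$. Some instance $z$ attains at least this average. ∎
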